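# A square-root law for the unit eigenvalues of updated constraint preconditioners

Claude

*Autonomous unpublished manuscript*

**Summary**

We study updates of a factorized "seed" constraint preconditioner (CP) for Karush-Kuhn-Tucker (KKT) systems with $n$ variables, $m$ constraints, and a positive definite (1,1) block $G$. The BFGS-like update of Bergamaschi, De Simone, di Serafino, and Martínez stores $q(2n+m)$ numbers and guarantees $q$ unit eigenvalues beyond the $2m$ given by every CP. Within the same storage, we raise this number to $\min\{n-m,\lfloor\sqrt{q(2n+m)}\rfloor-1\}$. The new preconditioner is an exact CP and satisfies sharper spectral bounds. It needs a setup phase, and each application takes four seed solves and two products with $G$.

More generally, for almost every $G$, the best count attainable by a semialgebraic procedure with $c$ products per application and $M\ge c+2$ stored real numbers has order $\min\{n-m,\sqrt{(c+1)M}\}$. For $c=0$, we determine the required storage to within one number and attain it with two seed solves. With one linear seed solve, no products, generic constraints and $G$, and $12M\le m(m-2)$, the count is only $O(1+M/m)$. All results refer to exact arithmetic.

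**KEYWORDS**

BFGS-like updates, constraint preconditioners, KKT linear systems, limited memory, lower bounds

## 1 | INTRODUCTION

Consider the convex quadratic program

$$\text{minimize }\ \tfrac12x^TQx+p^Tx\quad\text{subject to }\ Ax=a,\ \ x\ge0,$$

where $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m$, with $1\le m<n$. An interior point (IP) method obtains its search directions from a sequence of KKT systems with matrices

$$H=\begin{bmatrix}G&A^T\\A&0\end{bmatrix},\qquad G=Q+\Theta. \tag{1}$$

Only the positive diagonal matrix $\Theta$ changes along the sequence, and $G$ is always symmetric positive definite (SPD).

Constraint preconditioners replace $G$ by a simpler matrix and keep the other blocks. They allow (1) to be treated by the preconditioned conjugate gradient (PCG) method [1,2]. Since factorizing a CP may be expensive, one would like to reuse a seed CP from an earlier IP iteration. Low-rank corrections of its factorized Schur complement, guided by the largest relative changes in $\Theta$, were studied by Bellavia et al. [3]. See Baryamureeba et al. [4] for the normal equations.

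Bergamaschi et al. [5] followed another route, based on the limited-memory preconditioners of Gratton et al. [6]. They update the seed with $q$ directions, storing these directions and their products with $H$ in $q(2n+m)$ numbers. Their Theorems 3–5 show that the result is an exact CP and that the preconditioned matrix has at least $2m+q$ unit eigenvalues. They also show that its spectrum lies in the smallest interval containing $1$ and the eigenvalues of $\widehat E^{-1}G$, where $\widehat E$ is the (1,1) block of the seed. Later spectral updates, such as those in [7,8], also work with one stored direction for each eigenvalue to be moved.

Several ways of saving storage are known for unconstrained systems. Morini [9] relates limited-memory preconditioners built on coordinate vectors to partial Cholesky factorizations. Randomized preconditioners can keep their bases implicit [10,11]. Neuenhofen and Groß [12] store only some Lanczos vectors and recover the action of the others by Horner's rule, so that $q$ vectors and $c$ products represent a space of dimension $O((c+1)q)$. Block Krylov spaces with structured starting blocks are used for exact inversion by Eberly et al. [13]. Lower bounds are available for the number of products needed to solve a system [14], and for the memory of preconditioners in a regression setting [15]. To our knowledge, however, the largest number of unit eigenvalues obtainable with given storage has not been determined.

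We determine it up to a constant factor, for generic data. The table shows the number of unit eigenvalues beyond $2m$ when $M$ real numbers are stored in addition to the seed. Every entry is capped at $n-m$.

| Work per application | Attained | Upper bound (generic data) |
|---|---|---|
| One linear seed solve, no products | $\lfloor M/(2n+m)\rfloor$, by [5] | $18M/m+4$, if $12M\le m(m-2)$ |
| Two or more seed solves, no products | Largest $k$ with $\frac{k(k+1)}2\le M-1$ | Largest $k$ with $\frac{k(k+1)}2\le M$ |
| $c+2$ or more seed solves, $c$ products, $M\ge c+2$ | $\frac15\sqrt{(c+1)M}$, for almost every $G$ | $c+\sqrt{2(c+1)M}$ |

In particular, the count $q$ of [5] can be raised to about $\sqrt{q(2n+m)}$ for every SPD $G$. At the same time, equally many entries of $\Theta$ can be removed from both spectral bounds. The price is more than one seed solve per application, and the first row shows that this is unavoidable for updates of the form used in [5].

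Our constructions combine the storage ideas recalled above with the structure of CPs. The main lower bound on storage adapts the compression argument for inverting permutations, due to Yao [16] and to Gennaro and Trevisan [17].

Section 2 collects the properties of CPs that we need. Section 3 introduces two updates and analyzes their spectra, and Section 4 shows how to store and apply the first one. Section 5 deals with optimality, and Section 6 concludes the paper. One proof is deferred to Appendix A.

Throughout, $\|\cdot\|$ is the 2-norm, $\preceq$ is the positive semidefinite order, and $e_i$ is the $i$th coordinate vector. "Almost every" refers to Lebesgue measure on the entries of $A$, or on the symmetric matrices in the case of $G$.

## 2 | CONSTRAINT PRECONDITIONERS

By an *exact CP* we mean a matrix

$$B=\begin{bmatrix}E&A^T\\A&0\end{bmatrix},$$

with $E$ symmetric and positive definite on $\ker A$. The seed $\widehat B$ has a positive diagonal (1,1) block $\widehat E$. A *seed solve* is a multiplication by $\widehat P=\widehat B^{-1}$. We set $N=n-m$, choose $Z\in\mathbb R^{n\times N}$ with $AZ=0$ and $Z^T\widehat EZ=I$, and define

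$$\Pi=ZZ^T,\qquad G_Z=Z^TGZ.$$

The following facts are standard [1,2].

**Theorem 1.** *Let $B$ be an exact CP, $P=B^{-1}$, and $W=(Z^TEZ)^{-1}$.*

1. *The (1,1) block of $P$ is $P_{11}=ZWZ^T$.*
2. *The spectrum of $PH$ consists of $2m$ ones and the $N$ eigenvalues of $WG_Z$.*
3. *If the starting guess satisfies the second block equation, the PCG residuals have zero second block. The first blocks of the iterates correspond to PCG on the null-space system with matrix $G_Z$ and preconditioner $W^{-1}$.*

In particular, one seed solve yields $\Pi r$ without knowledge of $Z$. In view of item 3, we count the cost of applying a preconditioner to vectors of the form $(r;0)$.

We call the eigenvalues of $WG_Z$ the *reduced eigenvalues*. Since $WG_Z$ is diagonalizable, $PH$ has exactly $2m+\nu$ unit eigenvalues, where

$$\nu=\dim\{x\in\ker A:\ P_{11}Gx=x\}. \tag{2}$$

The next lemma lets us design an update by choosing $W$ alone.

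**Lemma 1.** *For every SPD matrix $W$ of order $N$, the matrix*

$$P=\widehat P+\begin{bmatrix}ZWZ^T-\Pi&0\\0&0\end{bmatrix} \tag{3}$$

*is the inverse of an exact CP with $Z^TEZ=W^{-1}$.*

*Proof.* Since $AZ=0$, we have $P[A^T;0]=\widehat P[A^T;0]=[0;I]$. By symmetry, $[A\ \ 0]P=[0\ \ I]$.

Suppose that $P(r_1;r_2)=0$. The last identity gives $r_2=0$. Then $ZWZ^Tr_1=0$, so $r_1=A^Tw$ for some $w$, and $0=P(A^Tw;0)=(0;w)$. Thus $P$ is nonsingular.

Its inverse is symmetric and has last block column $[A^T;0]$. If $E$ is its (1,1) block, then $EZWZ^T+A^TP_{21}=I$. Multiplication by $Z^T$ on the left gives $Z^TEZW=I$. □

Let $\mathcal J\subset\{1,\dots,n\}$ have $b$ elements, and let $J$ have columns $e_i$, $i\in\mathcal J$. We call $\mathcal J$ *admissible* if $Z^TJ$ has rank $b$. This holds exactly when the columns of $A$ outside $\mathcal J$ have rank $m$.

We say that $\mathcal J$ *covers* a set $\mathcal I\subsetneq\{1,\dots,n\}$ if $Z^Te_i\in\operatorname{range}(Z^TJ)$ for all $i\in\mathcal I$. Whenever $|\mathcal I|\le b\le N$, some admissible set of size $b$ covers $\mathcal I$. To obtain one, take a maximal independent set among the rows of $Z$ indexed by $\mathcal I$ and extend it.

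With $\mathcal C$ denoting the complement of $\mathcal I$, define

$$\alpha_{\mathcal I}=\frac1{\lambda_{\max}\big(\widehat E_{\mathcal{CC}}(G^{-1})_{\mathcal{CC}}\big)},\qquad \beta_{\mathcal I}=\lambda_{\max}\big(\widehat E_{\mathcal{CC}}^{-1}G_{\mathcal{CC}}\big).$$

Because $\widehat E$ is diagonal, interlacing gives

$$\lambda_{\min}(\widehat E^{-1}G)\le\alpha_{\mathcal I},\qquad\beta_{\mathcal I}\le\lambda_{\max}(\widehat E^{-1}G). \tag{4}$$

Moreover, suppose that $G=Q+\Theta$ and $\omega_1\operatorname{diag}(Q)\preceq Q\preceq\omega_2\operatorname{diag}(Q)$, with $\omega_1\ge0$. Comparing $G$ with the corresponding diagonal matrices gives

$$\alpha_{\mathcal I}\ge\min_{i\notin\mathcal I}\frac{\omega_1Q_{ii}+\Theta_{ii}}{\widehat E_{ii}},\qquad \beta_{\mathcal I}\le\max_{i\notin\mathcal I}\frac{\omega_2Q_{ii}+\Theta_{ii}}{\widehat E_{ii}}. \tag{5}$$

The entries of $\Theta$ indexed by $\mathcal I$ do not appear in these bounds.

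**Lemma 2.** *If $\mathcal J$ covers $\mathcal I$ and $J^TZ\xi=0$, then*

$$\xi^TG_Z\xi\le\beta_{\mathcal I}\|\xi\|^2,\qquad \xi^TG_Z^{-1}\xi\le\alpha_{\mathcal I}^{-1}\|\xi\|^2.$$

*Proof.* The vector $z=Z\xi$ vanishes on $\mathcal I$, and $z^T\widehat Ez=\|\xi\|^2$. This gives the first inequality. The vector $\widehat Ez$ also vanishes on $\mathcal I$. Since $\xi=Z^T\widehat Ez$ and $ZG_Z^{-1}Z^T\preceq G^{-1}$,

$$\xi^TG_Z^{-1}\xi\le z^T\widehat EG^{-1}\widehat Ez\le\alpha_{\mathcal I}^{-1}z^T\widehat Ez.\qquad\square$$

## 3 | UPDATES OF THE CP WITHOUT STORED DIRECTIONS

Let $T=\Pi G$. For an admissible set $\mathcal J$ and an integer $\ell\ge1$, consider

$$\mathcal K_\ell=\operatorname{range}\,[\Pi J,\ T\Pi J,\ \dots,\ T^{\ell-1}\Pi J]\subset\ker A.$$

Let the columns of $V$ form a basis of this space with $V^TGV=I$, and write $V=Z\bar V$. We define $P_{upd}$ by (3), with

$$W=\bar V\bar V^T+(I-\bar V\bar V^TG_Z)(I-G_Z\bar V\bar V^T). \tag{6}$$

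This is the block BFGS formula of [5,6,18], and the mechanism that produces unit eigenvalues is the same as in those works. The choice of $\mathcal K_\ell$ is what gives sharper bounds and makes it unnecessary to store $V$.

**Theorem 2.** *Let $G$ be SPD, let $\mathcal J$ be an admissible set of size $b$ covering $\mathcal I$, and let $k=\dim\mathcal K_\ell$.*

1. *$P_{upd}$ is the inverse of an exact CP.*
2. *The spectrum of $P_{upd}H$ consists of $2m+k$ ones and $N-k$ numbers in $[\alpha_{\mathcal I},\beta_{\mathcal I}]$.*
3. *We have $k\ge b$ for every $G$, and $k=\min\{\ell b,N\}$ for almost every $G$.*

*Proof.* We have $\xi^TW\xi=\|\bar V^T\xi\|^2+\|\xi-G_Z\bar V\bar V^T\xi\|^2$, which is positive for $\xi\ne0$. Item 1 follows from Lemma 1.

Since $\bar V^TG_Z\bar V=I$, we have $WG_Z\bar V=\bar V$. The matrix $WG_Z$ is self-adjoint in the $G_Z$ inner product, so its other $N-k$ eigenvectors can be taken $G_Z$-orthogonal to $\bar V$. Let $x$ be one of them, with eigenvalue $\lambda$, and put $\xi=G_Zx$. Then $\bar V^T\xi=0$, and

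$$\lambda=\frac{\xi^TW\xi}{\xi^TG_Z^{-1}\xi}=\frac{\|\xi\|^2}{\xi^TG_Z^{-1}\xi}\le\frac{\xi^TG_Z\xi}{\|\xi\|^2}, \tag{7}$$

by the Cauchy–Schwarz inequality. The range of $\bar V$ contains that of $Z^TJ$, so $J^TZ\xi=0$. Lemma 2 now proves item 2.

The bound $k\ge b$ follows from admissibility. The equality $k=\min\{\ell b,N\}$ holds when a suitable minor, which is a polynomial in $G$, is nonzero. It therefore suffices to exhibit one example.

Choose an orthonormal basis of $\mathbb R^N$ whose first $b$ vectors span the range of $Z^TJ$. In this basis, let $G_Z$ have diagonal entries $3$, entries $1$ in the positions $(i,i\pm b)$, and zeros elsewhere. This SPD matrix arises from the SPD matrix $G=\widehat E+\widehat EZ(G_Z-I)Z^T\widehat E$. Its block Krylov space is spanned by the first $\min\{\ell b,N\}$ basis vectors. □

By (4), item 2 implies the spectral enclosure given in [5], and the improvement can be arbitrarily large. For example, let $G$ be obtained from $\widehat E$ by multiplying the entries indexed by $\mathcal J$ by $1+\tau$. Then $\alpha_{\mathcal J}=\beta_{\mathcal J}=1$, so all eigenvalues of $P_{upd}H$ equal $1$.

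The update of [5] has the reduced form (6), with $q$ columns in $\bar V$. By (7) and the Courant–Fischer theorem, it leaves an eigenvalue at least as large as the $(q+1)$st largest eigenvalue of $G_Z$. If $q<b$, this eigenvalue tends to infinity with $\tau$, however the $q$ directions are chosen.

Our second update needs no products with $G$ when it is applied. It is a block symmetric rank-one (SR1) type correction of a scaled seed, arranged so that only a small matrix has to be kept.

**Theorem 3.** *Let $G$ be SPD, let $\mathcal J$ be an admissible set of size $k$ covering $\mathcal I$, and let $\gamma=2\beta_{\mathcal I}$. There is a symmetric matrix $F$ of order $k$ such that (3), with*

$$ZWZ^T=\gamma^{-1}\Pi+\Pi JFJ^T\Pi, \tag{8}$$

*is the inverse of an exact CP. The matrix $PH$ has exactly $2m+k$ unit eigenvalues, and its other eigenvalues lie in $[\alpha_{\mathcal I}/(4\beta_{\mathcal I}),1)$. The update stores $k(k+1)/2+1$ real numbers and is applied with two seed solves.*

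*Proof.* If $k=N$, then $Z^TJ$ is nonsingular and we take $W=G_Z^{-1}$. Otherwise, let the columns of $Y$ be an orthonormal basis of $\ker(J^TZ)$, and put

$$\Omega=\gamma I-G_Z,\qquad\Gamma=Y^T\Omega Y.$$

Lemma 2 gives $\Gamma\succeq\beta_{\mathcal I}I$. We can thus define an SPD matrix $W$ by

$$W^{-1}=G_Z+\Omega Y\Gamma^{-1}Y^T\Omega.$$

Then $W^{-1}Y=\gamma Y$. The symmetric matrix $W-\gamma^{-1}I$ therefore annihilates $Y$, and so it has the form $Z^TJFJ^TZ$ with $F$ symmetric. This proves (8), and Lemma 1 applies.

The matrix $W^{-1}-G_Z$ is positive semidefinite of rank $N-k$. Hence exactly $k$ reduced eigenvalues equal $1$, and the others are smaller. If $\lambda$ is one of the latter, then $\lambda^{-1}-1$ is a nonzero eigenvalue of $G_Z^{-1}\Omega Y\Gamma^{-1}Y^T\Omega$. It is thus also an eigenvalue of $\Gamma^{-1}Y^T\Omega G_Z^{-1}\Omega Y$. Since

$$\Omega G_Z^{-1}\Omega+\Omega=\gamma^2G_Z^{-1}-\gamma I,$$

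the number $\lambda^{-1}$ is an eigenvalue of $\Gamma^{-1}(\gamma^2Y^TG_Z^{-1}Y-\gamma I)$. By Lemma 2,

$$\lambda^{-1}\le\frac{\gamma^2}{\alpha_{\mathcal I}\beta_{\mathcal I}}=\frac{4\beta_{\mathcal I}}{\alpha_{\mathcal I}}.$$

Finally, only $F$ and $\gamma$ are stored. One seed solve gives $\widehat P(r;0)$, including its first block $\Pi r$. A second one gives $\Pi JFJ^T\Pi r$. □

Computing $F$ as in this proof involves solves with $\Gamma$, so we do not claim that its setup is cheap. The purpose of Theorem 3 is to identify the best possible count.

**Remark.** Both updates extend to a varying (2,2) block $-KDK^T$, where $K$ is fixed and $D$ is positive diagonal. Nonzero (2,2) blocks were left for future work in [5]. Following Dollar et al. [19], introduce the unknown $w=-DK^Tu_2$, where $u_2$ is the second block of the solution. This gives a system of the form (1), with (1,1) block $\operatorname{diag}(G,D^{-1})$ and fixed constraint matrix $[A\ \ K]$. Theorems 2 and 3 apply to this enlarged system. Eliminating $w$ reduces each of its seed solves to a solve with the seed of the original system.

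## 4 | IMPLEMENTATION DETAILS

We now show that the BFGS-like update can be built and applied without forming $V$.

**Theorem 4.** *The preconditioner $P_{upd}$ of Theorem 2 has the following costs.*

1. *Storage: at most $\ell b(b+1)$ real numbers and $O(\ell b)$ integers, in addition to the seed.*
2. *Application: $2\ell+2$ seed solves, $2\ell$ products with $G$, and $O(\ell^2b^2+\ell n)$ further operations.*
3. *Setup, given $\mathcal J$: $(2\ell+1)b$ seed solves, $2\ell b$ products with $G$, and $O(\ell^3b^3+\ell bn)$ further operations.*

*Both setup and application need $O(n+\ell b^2)$ workspace.*

*Proof.* The matrix $GT$ is symmetric. The block Lanczos process in the $G$ inner product therefore gives $V=[V_1,\dots,V_\ell]$, with

$$\Pi J=V_1R_0,\qquad TV_j=V_{j-1}R_{j-1}^T+V_jD_j+V_{j+1}R_j\quad(1\le j<\ell). \tag{9}$$

The term with $V_0$ is absent. Each $V_j$ has at most $b$ columns, and empty blocks are allowed. Each $R_j$ has full row rank and can be taken in row echelon form. We set $D_j=V_j^TGTV_j$ for all $j\le\ell$.

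We store $D_1,\dots,D_\ell$ and $R_0,\dots,R_{\ell-1}$, together with $\mathcal J$ and the pivot positions. Each of these $2\ell$ matrices is symmetric or upper trapezoidal, which proves item 1. They also determine the block tridiagonal matrix $L=V^TGTV$.

By (9),

$$[\Pi J,\ TV_1,\dots,TV_{\ell-1}]=VR.$$

Here $R$ is block upper triangular, has at most three nonzero block diagonals, and has diagonal blocks $R_0,\dots,R_{\ell-1}$. Given $y\in\mathbb R^k$, solve $R\eta=y$ by back substitution, setting the nonpivot unknowns to zero. Write $\eta=(\eta_0;\dots;\eta_{\ell-1})$, and define linear maps $C$ and $\Sigma$ by

$$Cy=\eta_0,\qquad\Sigma y=(\eta_1;\dots;\eta_{\ell-1};0)\in\mathbb R^k.$$

These maps and their transposes can be applied in $O(\ell b^2)$ operations, and $V=\Pi JC+TV\Sigma$. If $y$ is supported on its first $j$ blocks, then $\Sigma y$ is supported on its first $j-1$ blocks. Thus $\Sigma^\ell=0$ and

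$$V=\sum_{i=0}^{\ell-1}T^i\Pi JC\Sigma^i. \tag{10}$$

Expanding (6), the correction in (3) is

$$\Delta=ZWZ^T-\Pi=V(I+L)V^T-V(TV)^T-(TV)V^T.$$

It is applied as follows.

> **Algorithm 1** (computation of $P_{upd}(r;0)$)
>
> 1. Compute $\widehat P(r;0)$ and $g_i=J^TT^i\Pi r$ for $i=0,\dots,\ell$.
> 2. By Horner's rule, compute $y=\sum_{i<\ell}(\Sigma^T)^iC^Tg_i$ and $y'=\sum_{i<\ell}(\Sigma^T)^iC^Tg_{i+1}$.
> 3. Set $y''=(I+L)y-y'$, $h_0=Cy''$, and $h_i=C\Sigma^{i-1}(\Sigma y''-y)$ for $i=1,\dots,\ell$.
> 4. Set $x=\Pi Jh_\ell$. For $i=\ell-1,\dots,0$, replace $x$ by $\Pi(Gx+Jh_i)$.
> 5. Return $\widehat P(r;0)+(x;0)$.

Since $T^i\Pi$ is symmetric, (10) gives $y=V^Tr$ and $y'=(TV)^Tr$. It also gives

$$x=\sum_{i=0}^{\ell}T^i\Pi Jh_i=Vy''-TVy=\Delta r.$$

Steps 1 and 4 each use $\ell+1$ seed solves and $\ell$ products. Steps 2 and 3 use $O(\ell)$ applications of $C$, $\Sigma$, and their transposes. This proves item 2.

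For the setup, compute $\mu_i=J^TT^i\Pi J$, $1\le i\le2\ell$, treating one column of $J$ at a time. This takes the stated numbers of solves and products. Since

$$(T^i\Pi J)^TG(T^j\Pi J)=\mu_{i+j+1},$$

these matrices supply every inner product needed for (9) and for $D_\ell$. We can therefore run the Lanczos process on the coefficients of the $V_j$ with respect to the blocks $T^i\Pi J$. Each $R_j$ is the echelon Cholesky factor of the Gram matrix of the block being normalized. Only three coefficient arrays, each of size $O(\ell b^2)$, are needed at a time. Each of the $\ell$ steps costs $O(\ell^2b^3)$ operations. □

For $\ell=1$, we store $b(b+1)$ real numbers and $b$ indices, which is fewer than $(b+1)^2$ items in total. This gives the following improvement of Theorems 3–5 of [5].

**Corollary 1.** *Let $q\ge1$ and*

$$b=\min\Big\{n-m,\ \big\lfloor\sqrt{q(2n+m)}\big\rfloor-1\Big\}.$$

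*For every SPD $G$ and every set $\mathcal I$ of at most $b$ indices, there is an update of the seed that stores fewer than $q(2n+m)$ numbers and is an exact CP. The spectrum of the preconditioned matrix consists of $2m+b$ ones and $n-m-b$ numbers in $[\alpha_{\mathcal I},\beta_{\mathcal I}]$.*

*An application takes four seed solves, two products with $G$, and $O(qn)$ further operations. Given an admissible set of size $b$ covering $\mathcal I$, the setup takes $3b$ seed solves, $2b$ products, and $O(b^3+bn)$ further operations.*

For instance, take $n=20{,}000$, $m=15{,}000$, and $q=50$, which are values used in [5]. The guaranteed number of additional unit eigenvalues rises from $50$ to $1657$, out of a possible $5000$.

## 5 | OPTIMALITY OF THE UPDATES

Fix $A$ and $\widehat E$. A *scheme with storage $M$ and $c$ products* consists of semialgebraic maps $\psi_1,\dots,\psi_{c+1}$ with values in $\mathbb R^n$. Given stored data $\theta\in\mathbb R^M$ and an input $r\in\mathbb R^n$, it computes

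$$v_i=\psi_i(\theta,r,Gv_1,\dots,Gv_{i-1}),\qquad i=1,\dots,c+1,$$

and returns $v_{c+1}$. The scheme *realizes* an inverse exact CP $P$ at $G$ if, for some $\theta$, it returns $P_{11}r$ for all $r$.

Semialgebraic maps include all programs with a bounded number of arithmetic operations, comparisons, and root extractions. The maps may depend on $A$ and $\widehat E$, so seed solves are free and a product with $H$ counts as one product with $G$. No restriction is placed on how $\theta$ is obtained from $G$. Integer data, such as $\mathcal J$, are also free: they select one of countably many schemes, which does not affect statements about almost every $G$.

We use two standard facts [20]:

- A semialgebraic map does not increase dimension.
- A semialgebraic set can be partitioned into finitely many semialgebraic $C^1$ manifolds, compatibly with finitely many given semialgebraic subsets, so that a given semialgebraic map is $C^1$ on each piece.

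**Theorem 5.** *Fix a scheme with storage $M$ and $c$ products. For almost every SPD $G$, every inverse exact CP realized at $G$ satisfies*

$$M\ \ge\ \varphi_c(\nu):=\sum_{j=1}^{\lfloor\nu/(c+1)\rfloor}\big(\nu+1-j(c+1)\big), \tag{11}$$

*with $\nu$ as in (2). In particular,*

$$\nu\le c+\sqrt{2(c+1)M},$$

*and $\nu(\nu+1)/2\le M$ if $c=0$.*

*If $\theta$ is itself computed by a semialgebraic procedure that uses $t_0$ products with $G$, then also $\nu\le t_0+c$ for almost every $G$.*

*Proof.* Put $d=c+1$. Suppose that $\theta$ realizes a preconditioner with $\nu=k$ at $G$. By (2), there is a $k$-dimensional space $\mathcal X$ such that the scheme returns $x$ on input $Gx$, for all $x\in\mathcal X$. We show that $G$ can be reconstructed from at most

$$\frac{n(n+1)}2+M-\varphi_c(k) \tag{12}$$

real numbers and a label from a finite set.

The description starts with $\theta$. The decoder maintains a matrix $U$ with $t$ independent columns, together with $GU$. Initially $t=0$.

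*Ordinary steps.* Suppose that the decoder knows a vector $v\notin\operatorname{range}U$. It already knows $U^TGv=(GU)^Tv$. Hence $n-t$ suitably chosen entries of $Gv$ determine the whole product. We record these entries, and the decoder appends $v$ to $U$. Passing from $t=0$ to $t=n$ by such steps alone would cost $n(n+1)/2$ numbers.

*Rounds.* We perform rounds $j=1,\dots,\lfloor k/d\rfloor$, each of which appends at most $d$ columns. At the start of round $j$, we thus have $t\le(j-1)d<k$.

The space $G\mathcal X$ has a basis whose matrix contains an identity block of order $k$. Since $t<k$, some vector $y=Gx$ of this basis has $x\notin\operatorname{range}U$. We record $y$, at a cost of $n-k$ real numbers.

The decoder now runs the scheme on $y$, generating $v_1,v_2,\dots$. Let $i$ be the first index for which $x\in\operatorname{range}[U,v_i]$, where $U$ is the current matrix. Such an index exists because $v_d=x$. For each earlier vector, the product is either known already or supplied by an ordinary step, and $x$ stays outside $\operatorname{range}U$. In particular, $v_i\notin\operatorname{range}U$. There are two cases.

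- If $i=d$, then $Gv_i=y$ and nothing is recorded. At this point $t\le jd-1$.
- If $i<d$, write $x=sv_i+Uw$, with $s\ne0$, and record $s$. The decoder obtains $w$ and then $Gv_i$ from
$$(U^TGU)w=U^Ty-s(GU)^Tv_i,\qquad Gv_i=(y-GUw)/s.$$
The matrix $U^TGU$ is nonsingular because $G$ is SPD. At this point $t\le jd-2$.

In either case, the decoder appends $v_i$ and the round ends. An ordinary step would have cost $n-t$ numbers. Including the description of $y$, we have spent $n-k$ in the first case and $n-k+1$ in the second. The saving is at least $k+1-jd$.

*Conclusion.* After the last round, complete $U$ to a nonsingular matrix by ordinary steps on coordinate vectors. Then $G=(GU)U^{-1}$, which proves the count (12).

The label specifies the coordinate positions, the stopping indices, and the type of each step. For a fixed label, the decoder is a semialgebraic map on the set where it is defined. If $M<\varphi_c(k)$, all matrices $G$ under consideration therefore lie in finitely many semialgebraic sets of dimension less than $n(n+1)/2$. Taking the union over $k\le N$ proves (11).

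Clearly $\varphi_0(k)=k(k+1)/2$. For $k\ge c$,

$$\varphi_c(k)\ge\int_1^\infty\max\{k+1-sd,0\}\,ds=\frac{(k-c)^2}{2(c+1)}.$$

This gives the two particular bounds.

For the last assertion, do not record $\theta$. Instead, let the decoder run the setup by ordinary steps, after which $t\le t_0$. If $k>t_0+c$, one round saves at least $k+1-t_0-d\ge1$ numbers. The same dimension argument then applies. □

Theorems 3 and 5 settle the case without products. To obtain $2m+k$ unit eigenvalues, $k(k+1)/2+1$ stored real numbers suffice for every $G$, and $k(k+1)/2$ are necessary for almost every $G$.

The last assertion of Theorem 5 shows that the setup in Theorem 4 also has the right order. It uses $2\ell b$ products, while at least $\ell(b-2)$ are needed to reach $\nu=\ell b$ with $c=2\ell$.

**Corollary 2.** *Let $c\ge0$ and $M\ge c+2$ be integers. There is a scheme with storage $M$ and $c$ products, using at most $c+2$ seed solves, that for almost every SPD $G$ realizes an inverse exact CP with*

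$$\nu\ge\min\Big\{n-m,\ \tfrac15\sqrt{(c+1)M}\Big\}.$$

*For every scheme with storage $M$ and $c$ products, and for almost every SPD $G$,*

$$\nu\le\min\Big\{n-m,\ \tfrac52\sqrt{(c+1)M}\Big\}.$$

*Proof.* The upper bound follows from Theorem 5, since $c\le\sqrt{(c+1)M}$ and $1+\sqrt2<5/2$.

If $c\le1$, let $k\ge1$ be the largest integer with $k(k+1)/2+1\le M$. Then $M\le(k+1)(k+2)/2\le3k^2$, so $k^2\ge(c+1)M/6$. Apply Theorem 3 with $\min\{k,N\}$ indices.

If $c\ge2$, put $\ell=\lfloor c/2\rfloor\ge(c+1)/4$. Let $b\ge1$ be the largest integer with $\ell b(b+1)\le M$. Then $M<\ell(b+1)(b+2)\le6\ell b^2$, so $(\ell b)^2>(c+1)M/24$. Apply Theorems 2 and 4 with $\min\{b,N\}$ indices. □

It remains to ask whether one seed solve could be enough. We now let $A$ vary and consider preconditioners with

$$P_{11}=C_0(\theta)+C_1(\theta)\,\widehat P\,C_2(\theta),\qquad\theta\in\mathbb R^M. \tag{13}$$

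Here $C_0$, $C_1$, and $C_2$ are fixed semialgebraic matrix functions, of sizes $n\times n$, $n\times(n+m)$, and $(n+m)\times n$. They depend on $A$ and $G$ only through $\theta$. The update of [5] has this form, with $M=q(2n+m)$.

**Theorem 6.** *Fix $\widehat E$ and the functions in (13), and assume that $12M\le m(m-2)$. For almost every $A$, the following holds for all $\theta$. If (13) is the (1,1) block of an inverse exact CP, then*

$$\operatorname{rank}(P_{11}-\gamma\Pi)\le18M/m+3$$

*for some real $\gamma$. Consequently, $\nu\le18M/m+4$ whenever $G_Z$ has simple eigenvalues, and hence for almost every $G$.*

The proof is in Appendix A. Thus, in this range of $M$ and for bounded $n/m$, the count in [5] has the optimal order among updates of the form (13). A second seed solve changes the order from $M/n$ to $\sqrt M$.

## 6 | CONCLUSIONS

An exact CP update with $M$ stored numbers can add about $\sqrt{2M}$ unit eigenvalues, up to the maximum $n-m$, whereas explicitly stored directions guarantee $M/(2n+m)$. For generic $G$, this is optimal among semialgebraic schemes that use no products with $G$. Allowing $c\le M-2$ products changes the optimal order to $\sqrt{(c+1)M}$. The same updates satisfy spectral bounds in which the selected entries of $\Theta$ do not appear, as shown by (5).

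These results concern storage and spectra in exact arithmetic. We report no numerical experiments and do not claim shorter execution times. The directions in [5] are by-products of PCG, whereas our updates need a separate setup and additional seed solves. The monomial basis of Section 4 may also be ill conditioned for large $\ell$. Finally, the lower bounds hold for generic data and do not exclude better updates for particular sparsity patterns.

## APPENDIX A: UPDATES WITH ONE SEED SOLVE

Let $F_1$ and $F_2$ be matrices of equal size. We say that a matrix $S$ *separates* $(F_1,F_2)$ if the columns of $F_1S$ are independent modulo the range of $F_2S$. Equivalently, there is a matrix $\Psi$ with

$$\Psi F_1S=I,\qquad\Psi F_2S=0. \tag{14}$$

Deleting columns of $S$ preserves this property.

**Lemma 3.** *If no matrix with $j_0+1$ columns separates $(F_1,F_2)$, then $\operatorname{rank}(F_1-\gamma F_2)\le3j_0+1$ for some real $\gamma$.*

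*Proof.* Choose $S$, possibly empty, with as many columns as possible subject to $[F_1S,F_2S]$ having independent columns. Then $S$ has at most $j_0$ columns, and $\mathcal L=\operatorname{range}[F_1S,F_2S]$ has dimension at most $2j_0$. Let $\bar F_1$ and $\bar F_2$ be the induced maps into the quotient by $\mathcal L$. By maximality, $\bar F_1x$ and $\bar F_2x$ are dependent for every $x$.

Suppose that $\operatorname{rank}\bar F_2\ge2$. When $\bar F_2x\ne0$, write $\bar F_1x=\gamma(x)\bar F_2x$. If $\bar F_2x$ and $\bar F_2x'$ are independent, considering $x+x'$ shows that $\gamma(x)=\gamma(x')$. If they are dependent and nonzero, compare both with a third vector whose image is independent of them. Thus $\gamma(x)$ equals a constant $\gamma$. The vectors outside $\ker\bar F_2$ span the domain, so $\bar F_1=\gamma\bar F_2$. Hence $\operatorname{rank}(F_1-\gamma F_2)\le2j_0$.

Otherwise, $\operatorname{rank}F_2\le2j_0+1$. The restriction of $F_1$ to $\ker F_2$ has rank at most $j_0$, by the hypothesis. Hence $\operatorname{rank}F_1\le3j_0+1$, and we take $\gamma=0$. □

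*Proof of Theorem 6.* Put $j_0=\lfloor2M/m\rfloor$, $j=j_0+1$, and $\rho=3j_0+1$. The assumption on $M$ gives

$$j\le\rho\le m/2,\qquad jm/2>M. \tag{15}$$

Let $U$ consist of the first $n$ rows of $C_2(\theta)$, and put $\Phi=AU^T\Pi$.

Consider the semialgebraic set of pairs $(A,\theta)$ such that $A$ has rank $m$, the matrix (13) is symmetric, and $AP_{11}=0$. By Theorem 1, it contains all pairs of interest. First partition $\mathbb R^M$ into finitely many $C^1$ manifolds on which the $C_i$ are $C^1$. Then partition the set of pairs into finitely many $C^1$ manifolds, each lying over one of these pieces and having constant $\operatorname{rank}\Phi$.

The manifolds of dimension less than $mn$ project onto a null set of matrices $A$, which we exclude. At a point of any other manifold, the space

$$\mathcal T=\{X\in\mathbb R^{m\times n}:\ (X,0)\text{ is tangent to the manifold}\}$$

has codimension at most $M$. Every linear map on $\mathbb R^{m\times n}$ that vanishes on $\mathcal T$ therefore has rank at most $M$. In a tangent direction $(X,0)$, the derivatives of the $C_i$ vanish, and

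$$d\widehat P=-\widehat P\begin{bmatrix}0&X^T\\X&0\end{bmatrix}\widehat P.$$

*Step 1.* Write $\widehat PC_2=[Y_1;Y_2]$, where $Y_1$ has $n$ rows. Differentiating $AP_{11}=0$ shows that

$$\Lambda_1(X)=XP_{11}-AC_1\widehat P\begin{bmatrix}X^TY_2\\XY_1\end{bmatrix}$$

vanishes on $\mathcal T$.

Suppose that a matrix $S$ with $j$ columns separates $(P_{11},Y_1)$, and take $\Psi$ as in (14). For every $\Xi\in\mathbb R^{m\times j}$ with $\Xi^TY_2S=0$, we have $\Lambda_1(\Xi\Psi)S=\Xi$. Hence $\Lambda_1$ has rank at least $j(m-j)$, which exceeds $M$ by (15). This is a contradiction.

By Lemma 3, $\operatorname{rank}(P_{11}-\gamma_1Y_1)\le\rho$ for some $\gamma_1$. If $\gamma_1=0$, the required rank bound holds with $\gamma=0$. Assume that $\gamma_1\ne0$.

From $\widehat EY_1+A^TY_2=U$ we get $\Pi\widehat EY_1=\Pi U$. Also $\Pi\widehat EP_{11}=P_{11}$, because the range of $P_{11}$ lies in $\ker A$. Therefore

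$$\operatorname{rank}(P_{11}-\gamma_1\Pi U)\le\rho. \tag{16}$$

Transposing and multiplying by $A$ gives $\rho':=\operatorname{rank}\Phi\le\rho$.

*Step 2.* Let the columns of $Z_0$ form a basis of $\{z\in\ker A:AU^Tz=0\}$, which has dimension $N-\rho'$. Let the $m-\rho'$ columns of $Y_0$ form a basis of $\ker\Phi^T$. Then $\Phi\widehat EZ_0=0$.

Since $\Phi$ has constant rank on the manifold, its kernel varies differentiably along it. It follows that $Y_0^T(d\Phi)\widehat EZ_0=0$. Using $\widehat P[\widehat EZ_0;0]=[Z_0;0]$, we find that

$$\Lambda_2(X)=Y_0^T\big(XU^TZ_0-AU^T\widehat P_{12}XZ_0\big)$$

vanishes on $\mathcal T$.

Suppose that a matrix $S$ with $j$ columns separates $(U^TZ_0,Z_0)$, with $\Psi$ as in (14). Then $\Lambda_2(\Xi\Psi)S=Y_0^T\Xi$ for every $\Xi\in\mathbb R^{m\times j}$. So $\Lambda_2$ has rank at least $j(m-\rho')>M$, which is again a contradiction.

Lemma 3 gives $\gamma_2$ with $\operatorname{rank}((U^T-\gamma_2I)Z_0)\le\rho$. The range of $Z_0$ has codimension $\rho'\le\rho$ in $\ker A$, so

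$$\operatorname{rank}(\Pi U-\gamma_2\Pi)\le2\rho.$$

Together with (16), this gives

$$\operatorname{rank}(P_{11}-\gamma_1\gamma_2\Pi)\le3\rho\le18M/m+3.$$

Finally, write $P_{11}=ZWZ^T$, and let $\gamma$ be the scalar found above. Then $W-\gamma I$ has the same rank as $P_{11}-\gamma\Pi$, and

$$\nu=\dim\ker(W-G_Z^{-1})\le\operatorname{rank}(W-\gamma I)+\dim\ker(\gamma I-G_Z^{-1}).$$

The last term is at most $1$ when $G_Z$ has simple eigenvalues. □
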